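# The critical penalty for Gaussian mixtures with unconstrained means

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how heavily the number of components must be penalized for maximum likelihood over Gaussian location mixtures, with unconstrained means, to estimate a density in high dimension. Suppose that $n$ observations come from a Gaussian mixture on $\mathbb R^d$ whose mixing distribution lies in a ball of fixed radius. Let $\log n\ll d\ll n$ and $L=\log(n/d)$. To within $o(1)$ nats per parameter, the critical penalty per component is

$$\lambda^*=\frac d2\,\log\frac{L}{L^2/d+\frac12\log L}.$$

Larger penalties of size $o(n)$ give a consistent density estimator. Smaller penalties give an estimator that has more parameters than observations when the penalty is much larger than $d$, and whose total variation error is always asymptotically at least $1/2$. In particular, the density selected by Akaike's criterion is asymptotically singular with respect to the truth, even when the truth is a single Gaussian.

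These conclusions come from exact first-order asymptotics for the redundancy. One half of the proof reduces the likelihood of an arbitrary mixture to a problem about one component. The other half shows that nearly all of a sample of pure noise can be divided into tight spurious clusters.

## 1 Introduction

Barron and Cover [1991] showed that the risk of a penalized maximum likelihood estimator (MLE) is controlled by its coding redundancy, provided that the penalty is large enough to be a codelength. Li and Barron [2000] applied this principle to mixtures from families with bounded density ratios. For such families, Rakhlin et al. [2005] found that the number of components need not be penalized at all.

The Gaussian location family has unbounded density ratios. Building on the bounds of Brinda and Klusowski [2018] for arbitrary penalties, Brinda, Klusowski and Barron showed that its means can nevertheless be left unconstrained and unpenalized. They penalize an equal-weighted $k$-component mixture by $3dk\log 4nk$ and obtain a risk bound whose remainder is $d(\log n)^2/\sqrt n$ times a complexity constant. This leaves a basic question. If only the number of components is penalized, how small can the penalty be?

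To state the question precisely, let $\phi_\mu$ be the $N(\mu,I_d)$ density, and let $X_1,\dots,X_n$ be iid from a distribution $P$ with density $p$. Given $\lambda\ge0$, let $\hat p$ maximize

$$\sum_{i=1}^n\log q(X_i)-\lambda k\qquad\text{over}\qquad q=\sum_{j=1}^k w_j\phi_{\mu_j}. \tag{1}$$

The order $k$, the positive weights $w_j$ summing to one, and the means $\mu_j\in\mathbb R^d$ are all free. A maximizer exists because the means can be projected onto the convex hull of the data and $n+1$ components always suffice. Our results apply to any measurable choice of maximizer. We write $\hat k$ for its order and $\hat P$ for its distribution. Its *redundancy rate* is

$$R(\lambda):=\frac1n\left[\sum_{i=1}^n\log\frac{p(X_i)}{\hat p(X_i)}+\lambda\hat k\right].$$

In fixed dimension no penalty is needed. For subgaussian mixing distributions, the unpenalized MLE has squared Hellinger risk $O((\log n)^{d+1}/n)$ [Saha and Guntuboyina, 2020], which Wang and Li [2026] improved to the optimal $O((\log n)^d/n)$. These bounds are vacuous when $d\gg\log n$. In high dimension, Doss et al. [2023] obtained the rate $d/n$ for a fixed number of bounded means. Maugis and Michel [2011] gave sufficient penalties, up to unspecified constants, for compact parameter sets.

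Less is known about necessary penalties. Birgé and Massart [2007] identified a *minimal penalty* for Gaussian linear models, below which the selected dimension and the risk both jump. Calibration methods based on that jump are widely used for mixtures, with mainly experimental support [Arlot, 2019, Sec 8.3.2]. Iterated logarithms are known to govern the likelihood ratio for one extra unconstrained component on the line [Hartigan, 1985; Liu and Shao, 2004]. They also govern strongly consistent order selection in fixed dimension [Gassiat and van Handel, 2013]. In those settings, however, the superfluous components leave the density estimate consistent. To our knowledge, no minimal penalty has been identified for estimating the mixture density itself.

We identify it throughout the range $\log n\ll d\ll n$. Section 2 gives the asymptotics of the redundancy and of the selected order. Section 3 gives the resulting phase transition in the risk, and Section 4 discusses the scope of the results. All proofs are collected after Section 4.

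## 2 Redundancy of unconstrained mixtures

The dimension, the penalty and the true distribution may all depend on $n$. We assume throughout that

$$\frac d{\log n}\to\infty,\qquad \frac dn\to0,\qquad p=\int\phi_\theta\,dG(\theta),\qquad G\{\|\theta\|\le M\}=1, \tag{2}$$

where $M$ is a constant. The mixing distribution $G$ need not be discrete, and the estimator does not use $M$. The condition $d/n\to0$ is necessary even for estimating a single Gaussian with unknown mean. Define

$$L:=\log\frac nd,\qquad \kappa:=\frac{L^2}d+\frac12\log L,\qquad \lambda^*:=\frac d2\log\frac L\kappa,\qquad F:=Le^{-2\lambda/d}.$$

Under (2) we have $\kappa\to\infty$ and $\kappa=o(L)$, so $d\ll\lambda^*\ll n$. Note that $\lambda<\lambda^*$ exactly when $F>\kappa$.

**Theorem 2.1.** *Assume (2) and fix $\gamma>0$.*

*(i) If $\lambda\ge\lambda^*+\gamma d$ and $\lambda=o(n)$, then*

$$R(\lambda)=o_P(1)\qquad\text{and}\qquad \hat kd=o_P(n).$$

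*(ii) If $\lambda\le\lambda^*-\gamma d$ and $\lambda/d\to\infty$, then*

$$R(\lambda)=-(1+o_P(1))(F-\kappa)\qquad\text{and}\qquad \hat kd=(2+o_P(1))\,nF.$$

As the penalty falls through $\lambda^*$, the number of fitted parameters therefore jumps from $o(n)$ to more than $n\log L$.

Here is an informal account of the formulas. A spurious component fitted to $m$ observations sits at distance about $\sqrt{2L}$ from the origin. It has about $(2emL/d)^{d/2}$ distinguishable positions, and searching through them gains the logarithm of that number in log-likelihood.

Against this gain, each observation costs $\kappa$. It costs $\frac12\log L$ because the selected points lie in a slab of thickness roughly $L^{-1/2}$, whereas the component has unit spread. It costs a further $L^2/d$ because the points have smaller norms than the component predicts. The net gain per observation is

$$\frac d{2m}\log\frac{2emL}d-\kappa-\frac\lambda m,$$

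which is largest at $m=d/(2F)$, where it equals $F-\kappa$. Lemma 4.5 shows that no mixture does better. Lemma 4.6 shows that this gain is available on nearly the whole sample at once.

The same calculation gives the maximized likelihood at a prescribed order.

**Corollary 2.2.** *Assume (2), fix $\gamma>0$, and suppose that $(2+\gamma)n\kappa\le kd=o(nL)$. Then the maximum over mixtures $q$ with at most $k$ components satisfies*

$$\max_q\sum_{i=1}^n\log\frac{q(X_i)}{p(X_i)}=\frac{kd}2\log\frac{2enL}{kd}-n\kappa+o_P(kd).$$

## 3 Risk of penalized Gaussian mixtures

Selecting too many components does not by itself spoil a density estimate, because their errors may average out. Our main theorem shows that below $\lambda^*$ they do not. Let $\mathrm{TV}(P,\hat P)=\frac12\int|p-\hat p|$.

**Theorem 3.1.** *Assume (2) and fix $\gamma>0$.*

*(i) If $\lambda\ge\lambda^*+\gamma d$ and $\lambda=o(n)$, then $\mathbb E\,\mathrm{TV}(P,\hat P)\to0$.*

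*(ii) If $0\le\lambda\le\lambda^*-\gamma d$, then $\mathrm{TV}(P,\hat P)\ge\frac12-o_P(1)$.*

*(iii) If, in the setting of (ii), either $F/\sqrt L\to\infty$ or $d/L^2\to0$, then $\mathbb E\,\mathrm{TV}(P,\hat P)\to1$.*

The threshold is the same for every sequence of distributions satisfying (2). In particular, the failure below it occurs for $P=N(0,I_d)$.

Akaike's criterion [Akaike, 1974] charges one nat per parameter, which corresponds to $\lambda=d+1$. Substituting this and other penalties into Theorem 3.1 gives the following.

**Corollary 3.2.** *Assume (2).*

*(a) The mixture selected by Akaike's criterion has $\mathbb E\,\mathrm{TV}(P,\hat P)\to1$. The same is true for any fixed multiple of Akaike's penalty.*

*(b) The penalty $\lambda=\frac d2\log\log(n/d)$ is consistent.*

*(c) Suppose that $\log d/\log L\to\alpha\in(1,\infty]$. Then the penalty $\lambda=c\,d\log\log(n/d)$ is consistent if $c>\frac12\min\{1,\alpha-1\}$ and inconsistent if $0\le c<\frac12\min\{1,\alpha-1\}$.*

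## 4 Discussion

Theorems 2.1 and 3.1 establish for mixtures the simultaneous jump in dimension and risk on which minimal-penalty calibration relies. The picture differs from that for nested linear models in two ways. The critical charge per parameter diverges, and it depends on the ambient dimension. Also, by Corollary 2.2, the maximized log-likelihood is not asymptotically linear in the number of parameters over the overfitting range.

Our results are asymptotic, and the error terms decay slowly. They concern the global maximizer with free weights in a well-specified model. They therefore do not replace the finite-sample bound of Brinda, Klusowski and Barron, which also covers misspecification and greedy fitting. Our spurious clusters are found nonconstructively, and we do not know whether a greedy or polynomial-time method can find them.

We also leave open the regime $d=O(\log n)$ and the window $\lambda=\lambda^*+o(d)$. Finally, we have not determined the exact limit of the total variation error when part (ii) of Theorem 3.1 applies but part (iii) does not.

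## Proofs

Write $\phi=\phi_0$ and $f_\mu(x)=\phi_\mu(x)/\phi(x)=e^{\langle\mu,x\rangle-\|\mu\|^2/2}$. Let $P_n$ be the empirical distribution, and let $Pg$ and $P_ng$ denote integrals. We write $\log_+$ for the positive part of the logarithm.

A number $\epsilon\in(0,1/10)$ is held fixed as $n\to\infty$, and inequalities are asserted for large $n$. Positive constants $c,C$ may depend on $M,\gamma,\epsilon$. "With high probability" means with probability tending to one. We set

$$B:=\frac n{dL^3},\qquad s:=\frac{2L}d.$$

Under (2), $B\to\infty$ and $s\to0$. We begin with three preliminary lemmas.

**Lemma 4.1.** *(a) The function $\log(p/\phi)$ is $M$-Lipschitz, and $\int\phi\,(p/\phi)^a\le e^{a(a-1)M^2/2}$ for $a\notin(0,1)$. In particular, $P(p/\phi)$ and $P|\log(p/\phi)|$ are bounded.*

*(b) For every $k_0$, some $k_0$-component mixture $q_0$ has $P|p/q_0-1|\le C/\sqrt{k_0}$.*

*(c) On some subspace of dimension $d-\lceil\sqrt d\,\rceil$, the projection of $P$ is within $Cd^{-1/8}$ of the standard Gaussian in total variation.*

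*Proof.* For (a), the gradient of $\log(p/\phi)$ is a weighted average of points in the support of $G$. The moment bound follows from Jensen's inequality and $\int\phi f_\theta^a=e^{a(a-1)\|\theta\|^2/2}$.

For (b), we use Maurey's sampling argument. Drawing $k_0$ means independently from $G$ shows that some equal-weighted $q_0$, with means in the ball, has $\int(p-q_0)^2/\phi\le e^{M^2}/k_0$. By Cauchy–Schwarz,

$$(P|p/q_0-1|)^2\le\int\frac{(p-q_0)^2}\phi\int\phi\,\frac{p^2}{q_0^2}.$$

The last integral is bounded by another application of Cauchy–Schwarz, using (a) for both $p$ and $q_0$.

For (c), project away the top $\lceil\sqrt d\,\rceil$ eigenvectors of $\int\theta\theta^\top dG$. The remaining second moment matrix $\Sigma$ has $\operatorname{tr}\Sigma^2\le M^4/\sqrt d$. Let $\theta,\theta'$ be independent projected draws from $G$. The chi-square divergence from the standard Gaussian is $\mathbb Ee^{\langle\theta,\theta'\rangle}-1\le e^{M^2}(\operatorname{tr}\Sigma^2)^{1/2}$, and its square root bounds the total variation. □

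**Lemma 4.2.** *With high probability, the following holds for all $\rho\in[0,1]^n$ with $m:=\sum_i\rho_i>0$. The weighted mean $\bar X=\sum_i\rho_iX_i/m$ satisfies*

$$m\|\bar X\|^2\le2(1+\epsilon)mL+Cd.$$

*Proof.* Write $X_i=\theta_i+Z_i$ with $Z_i$ standard Gaussian. We have $\log\binom nj\le j\log(en/j)\le jL+d$. By Gaussian concentration and a union bound, with probability at least $1-ne^{-d}$ every index set $S$ satisfies

$$\Big\|\sum_{i\in S}Z_i\Big\|\le\sqrt{|S|}\Big(\sqrt d+\sqrt{2|S|L+4d}\Big)\le3\sqrt{|S|d}+|S|\sqrt{2L}.$$

Average over a random set that contains each $i$ with probability $\rho_i$. Jensen's inequality gives $\sqrt m\|\bar X\|\le3\sqrt d+\sqrt m(\sqrt{2L}+M)$, and squaring proves the claim. □

**Lemma 4.3.** *Let $\tilde p\ge p$ be a nonrandom function. Let $U$ range over all finite convex combinations of the functions $\min\{\phi_\mu/\tilde p,B\}$, $\mu\in\mathbb R^d$. Then $PU\le1$, and*

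$$\sup_U|(P_n-P)U|+\sup_U|(P_n-P)(1-U)_+|=O_P(1/L).$$

*Proof.* We use the following standard bound. A VC-subgraph class of index $D$, with values in $[0,1]$ and second moments at most $\varsigma^2\le1$, has expected absolute Rademacher average at most

$$C\left\{\varsigma\sqrt{\frac{D\log(e/\varsigma)}n}+\frac{D\log(e/\varsigma)}n\right\}$$

with $C$ universal [Giné and Guillou, 2001, Prop 2.1; van der Vaart and Wellner, 1996, Thm 2.6.7].

The functions $\log(\phi_\mu/\tilde p)$ lie in a vector space of dimension $d+2$. Their monotone transforms $\min\{\phi_\mu/\tilde p,B\}$ therefore form a VC-subgraph class of index at most $d+4$. Each has mean at most $1$ and second moment at most $B$. After rescaling, the Rademacher average is at most $C(\sqrt{BdL/n}+BdL/n)\le C/L$. Taking convex combinations does not change it. Symmetrization and the contraction inequality finish the proof. □

We now bound the likelihood from above. Define

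$$\omega(y):=\min\{y,1\}+\log_+y.$$

This function is increasing and concave with $\omega(0)=0$, so it is subadditive. It also satisfies

$$1+\log y+\tfrac12(1-y)_+^2\le\omega(y)\le y. \tag{3}$$

These properties let us treat the components of a mixture one at a time.

To discount observations with unusually large norms, put

$$v(x):=\Big(\tfrac s2(\|x\|^2-d)-\epsilon\kappa\Big)_+,\qquad g_\mu:=e^{-v}\phi_\mu/p.$$

For $a=\epsilon/4$, the noncentral chi-square moment generating function gives $Pe^{as(\|x\|^2-d)/2}\le Ce^{a^2s^2d/2}\le Ce^{2a^2\kappa}$. Since $y_+\le e^{ay}/a$, it follows that

$$Pv\le Ce^{-\epsilon^2\kappa/8}\le L^{-c}. \tag{4}$$

The next lemma is where $\kappa$ enters the upper bound.

**Lemma 4.4.** *Let $\beta=1-(\log L)^{-2}$ and $\eta=L^{-4}$. Uniformly over $\nu\in\mathbb R^d$ and $0<W\le L^5e^{\kappa-L}$,*

$$P\big(1+(Wg_\nu-\eta)_+\big)^\beta\le1+We^{-(1-4\epsilon)\kappa}.$$

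*Proof.* Let $z=\log(Wg_\nu)$ and $b(z)=e^{-(1-\beta)z_+}1\{z>\log\eta\}$. Since $(1+y)^\beta-1\le\min\{y,y^\beta\}$, it suffices to show that

$$\int\phi_\nu\,e^{-v}\,b(z)\le e^{-(1-4\epsilon)\kappa}. \tag{5}$$

Let $r=\|\nu\|$, and suppose first that $r^2\le2(1-\epsilon)L$. If $b(z)>0$, then $\log(\phi_\nu/p)\ge\log(\eta/W)\ge(1-o(1))L$. The function $\log(\phi_\nu/p)$ is $(r+M)$-Lipschitz. By convexity of relative entropy, its mean under $\phi_\nu$ is at most $(r+M)^2/2$. Gaussian concentration therefore bounds the left side of (5) by $e^{-cL}$, which suffices because $\kappa=o(L)$.

Now suppose that $r^2>2(1-\epsilon)L$. We have $e^{-v}\le e^{\epsilon\kappa}e^{-s(\|x\|^2-d)/2}$. The function $\phi_\nu(x)e^{-s(\|x\|^2-d)/2}$ equals a constant $Z$ times the density of $N(\nu/(1+s),I_d/(1+s))$, where

$$\log Z=\frac d2\big(s-\log(1+s)\big)-\frac{sr^2}{2(1+s)}\le-(1-2\epsilon-o(1))\frac{L^2}d.$$

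Under this Gaussian distribution, condition on the part of $x$ orthogonal to $\nu$. The remaining coordinate $t=\langle x,\nu\rangle/r$ has density at most $1$, and it exceeds $2r$ with probability at most $e^{-r^2/2}$. For almost every $t\le2r$,

$$\partial z/\partial t\ge r-M-2sr\ge r/2.$$

A change of variables bounds the mean of $b(z)$ by

$$\frac2r\int_{\mathbb R}b+e^{-r^2/2}\le\frac{C(\log L)^2}{\sqrt L}=e^{-(1-o(1))\frac12\log L}.$$

Multiplying by $e^{\epsilon\kappa}Z$ proves (5). □

**Lemma 4.5.** *Let $0\le\zeta=o(L)$ be nonrandom, and set*

$$\bar g_\mu=e^{-\zeta}g_\mu,\qquad F_\zeta=\zeta+(1-5\epsilon)\kappa,\qquad\lambda_\zeta=\frac d2\log\frac L{F_\zeta}+2\epsilon d,\qquad\delta=L^{-\epsilon/3}.$$

*With high probability, for all $\mu\in\mathbb R^d$ and $w\in(0,1]$,*

$$S(\mu,w):=\sum_i\omega\big(w\bar g_\mu(X_i)\big)\,1\{\bar g_\mu(X_i)>B\}\le\lambda_\zeta+nw\delta.$$

*Proof.* Let

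$$\Lambda_W(\nu)=\prod_i\big(1+(Wg_\nu(X_i)-\eta)_+\big)^\beta,$$

and let $\Pi=N(0,sI_d)$. There are $o(L)$ powers of two in the interval $[e^{-L}/L,\,L^5e^{\kappa-L}]$. By Lemma 4.4 and Markov's inequality, with high probability each such power $W$ satisfies

$$\log\int\Lambda_W\,d\Pi\le nWe^{-(1-4\epsilon)\kappa}+2\log L. \tag{6}$$

We work on this event and on the event of Lemma 4.2.

*Weights in the range $\eta/B\le w\le L/B$.* This range is $[e^{-L}/L,\,L^4e^{-L}]$. Choose a power of two $W$ between $e^2we^{(1-5\epsilon)\kappa}$ and twice that value. Put

$$y_i=w\bar g_\mu(X_i),\qquad\rho_i=\min\{y_i,1\}\,1\{\bar g_\mu(X_i)>B\},\qquad m=\sum_i\rho_i.$$

We may assume $m>0$. Every nonzero $\rho_i$ lies in $[\eta,1]$. For $\rho$ in that interval and any $y>0$, concavity of the logarithm gives

$$\log(1+(y-\eta)_+)\ge\log(1+y)-\eta\ge\rho\log\frac y{e\rho}.$$

The sum $\sum_i\rho_i\log g_\nu(X_i)$ is a quadratic in $\nu$, maximized at the weighted mean $\bar X$. Therefore

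$$\beta^{-1}\log\Lambda_W(\nu)\ge\sum_{\rho_i>0}\rho_i\log\frac{Wg_\mu(X_i)}{e\rho_i}-\frac m2\|\nu-\bar X\|^2\ge S(\mu,w)+mF_\zeta-\frac m2\|\nu-\bar X\|^2.$$

The last step uses $Wg_\mu(X_i)\ge e^{2+F_\zeta}y_i$ and $\rho_i+\rho_i\log(y_i/\rho_i)=\omega(y_i)$.

Let $x=1+ms$. A Gaussian integral and Lemma 4.2 give

$$-\log\int e^{-m\|\nu-\bar X\|^2/2}\,d\Pi(\nu)=\frac d2\log x+\frac{m\|\bar X\|^2}{2x}\le\frac d2\Big(\log x+1+\epsilon+\frac Cx\Big).$$

Set $a=\beta F_\zeta/L$, which tends to zero. For every $x\ge1$,

$$\log x+1+C/x\le\log(1/a)+ax+\epsilon.$$

For $x\ge C/\epsilon$ this follows from $1+\log(ax)\le ax$. For smaller $x$ it holds because $\log(1/a)\to\infty$.

Now combine these bounds with (6), using $\beta\le1$ and $dax/2=\beta mF_\zeta+o(d)$. The terms in $m$ cancel. Since $(1-\beta)\log L\to0$, we obtain

$$S(\mu,w)\le\frac d2\log\frac L{F_\zeta}+\epsilon d+o(d)+Cnwe^{-\epsilon\kappa}, \tag{7}$$

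uniformly in $\mu$ and $w$. This implies the claim because $e^{-\epsilon\kappa}\le L^{-\epsilon/2}$.

*Smaller weights.* If $w<\eta/B$, use monotonicity in $w$, the bound (7), and $n\eta/B=d/L=o(d)$.

*Larger weights.* By (7), $S(\mu,1/B)\le dL^3=n/B$. If $w>L/B$ and $y>B$, then $\omega(wy)\le(1+\log(wB))\,\omega(y/B)$. Hence

$$S(\mu,w)\le nw\,\frac{1+\log(wB)}{wB}\le nw\,\frac{1+\log L}L\le nw\delta.\qquad\square$$

The matching construction uses the second moment method, which Banks et al. [2018] applied to cluster detection. We relax one set of marginal constraints, as in Achlioptas and Naor [2005]. We then amplify a subexponentially small probability by concentration, as in Frieze [1990].

**Lemma 4.6.** *Let $F$ be any nonrandom positive sequence with $\kappa=O(F)$ and $F=o(L)$, and put $A=F\log(eL/F)-\kappa$. There is a data-dependent mixture $q$ with at most $2nF/d$ components such that*

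$$P_n\big(A-\log_+(q/\phi)\big)_+=o_P(F).$$

*Proof.* It suffices to obtain the bound $4\epsilon F+o_P(F)$ for each fixed $\epsilon$. Until the last step, assume $P=N(0,I_d)$. Then the points $Y_i=X_i/\|X_i\|$ are uniform on the unit sphere. Set

$$m=\Big\lceil\frac d{2F}\Big\rceil,\qquad F'=\frac d{2m},\qquad k=\Big\lfloor\frac nm\Big\rfloor,\qquad\log K=F'\Big(\log\frac L{F'}-2\epsilon\Big).$$

Then $eL/F\le m=o(d)$, $m\to\infty$, $\log k\sim L$, and $0<\log K=o(L)$. Discarding fewer than $m$ observations has a negligible effect, so we assume $n=km$.

*Step 1: caps.* For a unit vector $u$, let $C_u=\{y:\langle y,u\rangle\ge\tau\}$. Choose $\tau$ so that this cap has uniform measure $\sigma=1/(Kk)$, and let $t=\tau\sqrt d$.

The projection of a uniform point onto a plane has a uniform angle, and its length exceeds $x$ with probability $(1-x^2)_+^{(d-2)/2}$. Hence two caps whose centers are at angle $\theta$ intersect in measure

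$$I(\theta)=\frac1\pi\int_{\theta/2}^{\pi/2}(1-\tau^2\sec^2\alpha)_+^{(d-2)/2}\,d\alpha. \tag{8}$$

The standard bound $\sigma\le e^{-t^2/2}$ shows that $\tau\to0$, while $\sigma\to0$ forces $t\to\infty$. Laplace's method applied to $I(0)$ gives $\sigma\asymp t^{-1}(1-\tau^2)^{d/2}$. Thus

$$\log(Kk)=\frac{t^2}2+(1+o(1))\frac{t^4}{4d}+\log t+O(1),$$

and consequently

$$t^2\sim2L,\qquad t^2/2-\log k=\log K-(1+o(1))\kappa. \tag{9}$$

*Step 2: regular sets.* Call a set of at most $m$ unit vectors $y_i$ *regular for $u$* if two conditions hold:

- every $y_i$ lies in $C_u$;
- the Gram matrix of the vectors $z_i=y_i-\langle y_i,u\rangle u$ is within $\epsilon$ of the identity in operator norm.

Every subset of a regular set is regular, including the empty set.

A sample of $m$ independent uniform points from $C_u$ is regular with probability at least $1/2$. Indeed, for fixed $a>0$, the chance that some $\langle y_i,u\rangle$ exceeds $a$ is at most $me^{-da^2/2}/\sigma\to0$. The directions of the $z_i$ are independent and uniform in $u^\perp$. Since $m=o(d)$, their Gram matrix tends to the identity in probability, by the singular value bounds for Gaussian matrices [Vershynin, 2018, Thm 4.6.1].

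Say that a vector $\nu$ *serves* a unit vector $y$ if

$$\|\nu\|^2\le3L\qquad\text{and}\qquad\log f_\nu(\sqrt d\,y)\ge A_0:=t^2/2+(1-2\epsilon)F'.$$

All the points of a regular set of size $m$ are served by a single vector. To see this, invert the Gram matrix to find $z^*\perp u$ with $\langle z_i,z^*\rangle=1/m$ for all $i$ and $\|z^*\|^2\le(1+2\epsilon)/m$. Then $\nu=\sqrt d(\tau u+z^*)$ has $\|\nu\|^2\le t^2+3F'\le3L$, and

$$\log f_\nu(\sqrt d\,y_i)\ge t^2+\frac dm-\frac12\Big(t^2+(1+2\epsilon)\frac dm\Big)=A_0.$$

*Step 3: an overlap bound.* Draw $u$ uniformly, and then draw $Y'_1,\dots,Y'_m$ independently and uniformly from $C_u$. For a list $\mathbf u=(u_1,\dots,u_k)$ of unit vectors, count the assignments of these $m$ points to the $k$ centers in which every center receives a set regular for it. Let $\Psi(\mathbf u)$ be $K^m$ times the expected count. We claim that, for independent uniform centers,

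$$\mathbb E\Psi(\mathbf u)\le\bar\Psi:=e\sqrt m\,\exp(2mk^{-1/4}). \tag{10}$$

Let $u'$ be another independent uniform vector, and let

$$a_j=K^j\,\mathbb P(Y'_1,\dots,Y'_j\text{ are regular for }u').$$

This probability is unchanged by conditioning on $u$. Given $u$, the events concerning different centers are independent. Therefore

$$\mathbb E\Psi=m!\sum_{j_1+\dots+j_k=m}\ \prod_{l=1}^k\frac{a_{j_l}}{j_l!}\le\frac{m!}{m^m}\Big(\sum_{j=0}^m\frac{m^ja_j}{j!}\Big)^k. \tag{11}$$

Let $\theta$ be the angle between $u$ and $u'$, and let $\theta_0=\arccos(1/5)$. We split each $a_j$ according to whether $\theta\ge\theta_0$.

The part with $\theta\ge\theta_0$ contributes at most $\mathbb Ee^\xi$ to the last sum in (11), where

$$\xi=mK\,I(\max\{\theta,\theta_0\})/\sigma.$$

Since $I$ is decreasing and $\mathbb EI(\theta)=\sigma^2$, we have $\mathbb E\xi\le m/k$. Also $\sec^2(\theta_0/2)=5/3$. By (8), the Lipschitz constant of $\xi$ as a function of $u'$ is thus at most

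$$\ell=\frac{mK}\sigma\Big(1-\frac53\tau^2\Big)^{(d-2)/2}=mk^{-2/3+o(1)}.$$

Concentration on the sphere gives $\mathbb Ee^{\xi-\mathbb E\xi}\le e^{C\ell^2/d}$ [Ledoux, 2001]. As $m\le d$, we conclude that $\mathbb Ee^\xi\le\exp(m/k+mk^{-5/4})$.

Let $a'_j$ be the part of $a_j$ with $\theta<\theta_0$. That event has probability at most $e^{-d/50}$. Hence $a'_j\le e^{-d/100}$ for all $j\le j_0:=d/(100\log K)$.

For larger $j$, condition on the $j$ points. If they are regular for $u'$, their mean has inner product at least $\tau$ with $u'$, and its orthogonal part has squared norm at most $(1+\epsilon)/j$. So $u'$ makes an acute angle $\alpha$ with their mean, where $\sin^2\alpha\le(1+\epsilon)/(j\tau^2)$. By the formula behind (8), a cap of acute angular radius $\alpha$ has measure at most $\sin^{d-2}\alpha$. Consequently,

$$\log a'_j\le j\log K-\frac{d-2}2\log\frac{j\tau^2}{1+\epsilon}.$$

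The right side is convex in $j$. At $j=j_0$ it is below $-d$, because $j_0\tau^2\to\infty$. At $j=m$ it is below $-\epsilon d/3$, by the choice of $K$ and because $m\tau^2\sim L/F'$. Thus $a'_j\le e^{-cd}$ for every $j\le m$. These terms contribute at most $e^{m-cd}\le k^{-2}$ in total.

The last sum in (11) is therefore at most $\exp(m/k+2mk^{-5/4})$. Together with $m!\le e\sqrt m(m/e)^m$, this proves (10).

*Step 4: the second moment.* The set $\mathcal G=\{\mathbf u:\Psi(\mathbf u)\le2\bar\Psi\}$ has uniform measure at least $1/2$. Let $\mathcal S$ be the set of ordered partitions of the sample indices into $k$ blocks of size $m$. Then $|\mathcal S|=n!/m!^k\ge k^n(e\sqrt m)^{-k}$. Define

$$N=\sum_{(S_1,\dots,S_k)\in\mathcal S}\ \int_{\mathcal G}\ \prod_{l=1}^k1\{(Y_i)_{i\in S_l}\text{ is regular for }u_l\}\,d\mathbf u.$$

Step 2 gives $\mathbb EN\ge|\mathcal S|\sigma^n2^{-k-1}$.

To bound $\mathbb EN^2$, we enlarge its two factors separately. In the first, we drop the restriction to $\mathcal G$ and require only that each block lie in its cap. In the second, we allow blocks of any size and require regularity only for their intersections with the blocks of the first partition. Given the second list of centers, the expectation now factors over the blocks of the first partition. This yields

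$$\mathbb EN^2\le|\mathcal S|\sigma^n\int_{\mathcal G}\big(K^{-m}\Psi(\mathbf u)\big)^k\,d\mathbf u\le|\mathcal S|\,\sigma^{2n}k^n(2\bar\Psi)^k.$$

Hence

$$\mathbb P(N>0)\ge\frac{(\mathbb EN)^2}{\mathbb EN^2}\ge\frac14\big(8e\sqrt m\,\bar\Psi\big)^{-k}\ge e^{-n\delta_1},\qquad\delta_1=C\Big(\frac{\log m}m+k^{-1/4}\Big).$$

*Step 5: concentration.* Let $T$ be the smallest number of points $Y_i$ left unserved by a choice of $k$ vectors. By Step 2, $T=0$ whenever $N>0$. Changing one observation changes $T$ by at most one, so the bounded differences inequality gives $\mathbb P(T=0)\le e^{-2(\mathbb ET)^2/n}$. Thus $\mathbb ET\le n\sqrt{\delta_1}$.

Let $q$ be the equal-weighted mixture whose means attain $T$. The unserved points contribute at most $AT/n$ to the quantity in the lemma. This is $o_P(F)$, because $A/F\le\min\{\log m,\log(eL)\}$.

At a served point, rescaling from $\sqrt d\,Y_i$ to $X_i$ gives

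$$\log\frac q\phi(X_i)\ge A_0-\log k-3L\,\Big|\frac{\|X_i\|}{\sqrt d}-1\Big|.$$

The last term has mean $O(L/\sqrt d)=O(\sqrt\kappa)=o(F)$. By (9) and $F'=F(1+O(1/m))$, we have $A_0-\log k=A-4\epsilon F+o(F)$. This proves the lemma for the standard Gaussian.

*Step 6: general $P$.* Project onto the subspace in Lemma 4.1(c), and call its dimension $d'$. Couple the projected sample to a standard Gaussian sample, with an expected fraction $O(d^{-1/8})$ of mismatches. Apply the result just proved in dimension $d'$, with $Fd'/d$ in place of $F$. The bound on the number of components is unchanged, and $A$ changes by $o(F)$.

For means in the subspace, $q/\phi$ depends only on the projection. The mismatches therefore cost $O_P(Ad^{-1/8})=o_P(F)$. □

*Proof of **Theorem 2.1**.* Write $\hat p=\sum_jw_j\phi_{\mu_j}$. For $\zeta$ as in Lemma 4.5, define

$$h=e^{-\zeta-v}\,\frac{\hat p}p,\qquad U=\sum_jw_j\min\{\bar g_{\mu_j},B\},\qquad V=\sum_jw_j\bar g_{\mu_j}1\{\bar g_{\mu_j}>B\}.$$

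Then $U\le h\le U+V$. Subadditivity of $\omega$, together with Lemmas 4.3 and 4.5, shows that with high probability

$$P_n\omega(V)\le\frac{\lambda_\zeta\hat k}n+\delta,\qquad P_n\omega(h)\le1+2\delta+\frac{\lambda_\zeta\hat k}n. \tag{12}$$

(i) Take $\zeta=0$, and choose $\epsilon$ small enough that $\lambda_0\le\lambda^*+\gamma d/2$. By definition, $P_n\log h=\lambda\hat k/n-R(\lambda)-P_nv$. So (3) and (12) give

$$\frac12P_n(1-h)_+^2+\frac{(\lambda-\lambda_0)\hat k}n\le R(\lambda)+2\delta+P_nv. \tag{13}$$

Compare $\hat p$ with the mixture in Lemma 4.1(b), taking $k_0=\lceil(n/\lambda)^{2/3}\rceil$. This gives

$$R(\lambda)\le P_n|p/q_0-1|+\lambda k_0/n=O_P\big((\lambda/n)^{1/3}\big).$$

By (4), the right side of (13) is at most $O_P(L^{-c}+(\lambda/n)^{1/3})$. The left side is nonnegative, so $R(\lambda)=o_P(1)$.

If $\lambda\ge2\lambda_0$, then $\lambda_0/(\lambda-\lambda_0)\le1$. Otherwise this ratio is $O(\log L)$, and $\lambda/n=O(e^{-L}\log L)$. In both cases (13) yields

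$$P_n(1-h)_+=o_P(1),\qquad\lambda_0\hat k/n=o_P(1). \tag{14}$$

Since $\lambda_0\ge d$, part (i) follows.

(ii) Here $e^{2\gamma}\kappa\le F=o(L)$ and $\lambda=\frac d2\log(L/F)$. Take $q$ from Lemma 4.6, and compare $\hat p$ with $(q+\phi)/2$. Using Lemma 4.1(a), we find

$$-R(\lambda)\ge P_n\log_+\frac q\phi-O_P(1)-\frac\lambda n\Big(\frac{2nF}d+1\Big)\ge F-\kappa-o_P(F). \tag{15}$$

For the reverse inequality, take $\zeta=e^{4\epsilon}F-(1-5\epsilon)\kappa$. Then $\lambda_\zeta=\lambda$ and $0\le\zeta-(F-\kappa)\le10\epsilon F$. Let $H=\log(\hat p/p)$. Since $(H-\zeta)_+\le\omega(h)+v$, the bounds (4) and (12) show that with high probability

$$-R(\lambda)=P_nH-\frac{\lambda\hat k}n\le\zeta+2-P_n(\zeta-H)_+.$$

Combine this with (15), and recall that $\epsilon$ is arbitrary. We obtain

$$-R(\lambda)=F-\kappa+o_P(F),\qquad P_n(F-\kappa-H)_+=o_P(F). \tag{16}$$

As $F-\kappa\asymp F$, this is the claimed redundancy.

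Finally, $R(\lambda+xd)\le R(\lambda)+xd\hat k/n$ for fixed $x$ of either sign. For $|x|<\gamma$, applying (16) at both penalties gives

$$x\,\frac{d\hat k}{nF}\ge1-e^{-2x}-o_P(1).$$

Letting $x$ approach zero from both sides shows that $d\hat k/(nF)\to2$ in probability. □

*Proof of **Corollary 2.2**.* Choose $\lambda$ so that $F=kd/(2n)$. The maximum is at most $\lambda k-nR(\lambda)$, which has the stated expansion by Theorem 2.1(ii). For the lower bound, apply Lemma 4.6 with $F=(k-1)d/(2n)$ and use the mixture $(q+\phi)/2$. □

It remains to show that overfitting the sample forces a large error in the density. From here on, write

$$\mu_j=r_ju_j\ \text{ with }\ r_j\ge0,\ \|u_j\|=1,\qquad f_j=f_{\mu_j},\qquad f=\frac{\hat p}\phi,\qquad\rho_{ij}=\frac{w_jf_j(X_i)}{f(X_i)}.$$

**Lemma 4.7.** *Every component of $\hat p$ satisfies*

$$\sum_i\rho_{ij}=nw_j,\qquad\sum_i\rho_{ij}\log f_j(X_i)=nw_jr_j^2/2.$$

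*All but at most one satisfy $nw_jr_j^2\ge\lambda$.*

*Proof.* Stationarity in the weights gives the first identity. Stationarity in the means gives $\sum_i\rho_{ij}X_i=nw_j\mu_j$, which implies the second.

Now move two components $j,j'$ to the origin and merge them. By Jensen's inequality and the second identity, the log-likelihood falls by at most $n(w_jr_j^2+w_{j'}r_{j'}^2)/2$. The penalty falls by $\lambda$, so optimality requires $nw_jr_j^2+nw_{j'}r_{j'}^2\ge2\lambda$. □

**Lemma 4.8.** *Let $r_*=\sqrt{2\log B}$, and fix $a\in(0,1)$ and $b\ge0$. Suppose that $\lambda=o(n)$ and that $P_n\{\log f\ge\Delta\}\to1$ in probability, where $\Delta-br_*\to\infty$. Then the components with $r_j\le r_*+b-a$ have total weight $o_P(1)$.*

*Proof.* Let $J$ index these components. Set $r'=r_*+b$ and $B'=e^{r'^2/2}$, and define

$$U=\sum_jw_j\min\{f_j,B\},\qquad U'=\sum_jw_j\min\{f_j,B'\}\le e^{br_*+b^2/2}\,U.$$

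With $\tilde p=\max\{p,\phi\}$, we have $U\le(\tilde p/\phi)\sum_jw_j\min\{\phi_{\mu_j}/\tilde p,B\}$. Cauchy–Schwarz and Lemmas 4.1(a) and 4.3 give $P_n\sqrt U=O_P(1)$. By the hypothesis on $f$, the set $E=\{U'\le\epsilon f\}$ therefore has $P_n(E)\to1$ in probability.

Move each mean in $J$ outward to $r'u_j$. Let $\tilde f_j$ and $\tilde f$ denote the new ratios to $\phi$. For $j\in J$ and $t=\langle x,u_j\rangle$,

$$\log f_j\le t_+^2/2,\qquad\log(\tilde f_j/f_j)=\tfrac12\big[(t-r_j)^2-(t-r')^2\big].$$

If $f_j>B$, then $t>r_*$, and so $\tilde f_j\ge e^{-b^2/2}f_j$. If $f_j>B'$, then $t>r'$, and so $\tilde f_j\ge(1+a^2/2)f_j$. Writing $\pi=\sum_{j\in J}w_jf_j/f$, we obtain

$$f\le U+e^{b^2/2}\tilde f\ \text{ everywhere},\qquad\tilde f/f\ge1-2\epsilon+a^2\pi/2\ \text{ on }E.$$

Consider the mixture $q=((1-\epsilon)\tilde f+\epsilon)\phi$, which has one additional component. On $E$ we have $\log(q/\hat p)\ge a^2\pi/4-6\epsilon$. Off $E$ we have $\hat p/q\le(U+e^{b^2/2})/\epsilon$. The total loss in log-likelihood off $E$ is $o_P(n)$, by Cauchy–Schwarz and $\log(1+U)\le4U^{1/4}$.

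Optimality of $\hat p$ now gives

$$\frac{a^2}4P_n\pi\le6\epsilon+\frac\lambda n+o_P(1).$$

By Lemma 4.7, $P_n\pi=\sum_{j\in J}w_j$. Since $\epsilon$ is arbitrary, the result follows. □

*Proof of **Theorem 3.1**.* For (i), use $h,U,V$ from the proof of Theorem 2.1(i). We have $(1-U)_+\le(1-h)_++\omega(V)$, so (12) and (14) imply $P_n(1-U)_+=o_P(1)$. Since $U\le\hat p/p$, Lemma 4.3 gives

$$\mathrm{TV}(P,\hat P)=P(1-\hat p/p)_+\le P(1-U)_+=o_P(1).$$

Total variation is bounded, so its expectation also tends to zero.

For (ii) and (iii), we will twice use a *norm test*. Suppose that components of total weight $1-o_P(1)$ have $r_j^2\ge D$, where $D/\sqrt d\to\infty$. By Chebyshev's inequality, the set $\{\|x\|^2>d+D/2\}$ has $\hat P$-probability $1-o_P(1)$ and $P$-probability $o(1)$. Hence $\mathrm{TV}(P,\hat P)\to1$ in probability.

By passing to subsequences, it suffices to treat three cases.

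*Case 1: $\lambda<d/4$.* Comparing $\hat p$ with $(1-1/n)\hat p+\phi_{X_i}/n$ gives

$$\log f(X_i)\ge\|X_i\|^2/2-\log n-1-\lambda.$$

Since $\log n=o(d)$, with high probability this exceeds $d/5$ for every $i$. Jensen's inequality and Lemma 4.7 give $\sum_i\rho_{ij}\log(\rho_{ij}/w_j)\ge0$. Therefore

$$nw_jr_j^2/2=\sum_i\rho_{ij}\Big(\log f(X_i)+\log\frac{\rho_{ij}}{w_j}\Big)\ge nw_jd/5.$$

Every component thus has $r_j^2\ge2d/5$, and the norm test settles this case.

In each of the other two cases, we first find a sequence $\Delta$ for Lemma 4.8.

*Case 2: $d/4\le\lambda=O(d)$.* Apply Lemma 4.6 with $F_1=(L\max\{\kappa,\sqrt L\})^{1/2}$ in place of $F$. The resulting $A$ satisfies $A\gg F_1\gg\sqrt L$. The resulting $q$ has $\log(q/\phi)\ge3A/4$ at all but $o_P(n)$ observations. Comparing $\hat p$ with $(\hat p+q)/2$ gives

$$P_n\log_+(q/\hat p)\le\log2+2\lambda F_1/d=o(A).$$

We may therefore take $\Delta=A/2$, which is much larger than $\sqrt L$.

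*Case 3: $\lambda/d\to\infty$.* By (16) and Lemma 4.1(a), we may take $\Delta=(F-\kappa)/2\asymp F$.

In Cases 2 and 3, Lemma 4.8 thus applies with $b=0$. If $F/\sqrt L\to\infty$, it applies with every fixed $b\ge0$. Fix such a $b$ and any $a\in(0,1)$. Let $J'$ index the components for which $r_j>r_*+b-a$ and $nw_jr_j^2\ge\lambda$. By Lemmas 4.7 and 4.8 and $\lambda=o(n)$, their total weight is $1-o_P(1)$. Define

$$Q=\bigcup_{j\in J'}\{x:\langle x,u_j\rangle\ge r_j-b+2a\}.$$

Each component in $J'$ gives $Q$ probability at least $\Phi(b-2a)$, where $\Phi$ is the standard normal distribution function. Hence $\hat P(Q)\ge\Phi(b-2a)-o_P(1)$.

On the other hand, $n/\lambda\le4e^L$, so

$$\int_Q\phi\le\sum_{j\in J'}\frac{nw_jr_j^2}\lambda\,e^{-(r_j-b+2a)^2/2}\le4e^L\sup_{x\ge r_*+a}(x+b)^2e^{-x^2/2}=O(L^4e^{-ar_*})\to0.$$

By Cauchy–Schwarz and Lemma 4.1(a), $P(Q)\to0$ as well. We conclude that

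$$\mathrm{TV}(P,\hat P)\ge\Phi(b-2a)-o_P(1).$$

Taking $b=0$ and letting $a\downarrow0$ proves (ii). When $F/\sqrt L\to\infty$, letting $b\to\infty$ proves (iii). When $d/L^2\to0$, Lemma 4.8 with $b=0$ shows that the norm test applies with $D=L$, which again proves (iii). □

## References

Dimitris Achlioptas and Assaf Naor. The two possible values of the chromatic number of a random graph. *Annals of Mathematics*, 162(3):1335–1351, 2005.

Hirotugu Akaike. A new look at the statistical model identification. *IEEE Transactions on Automatic Control*, 19(6):716–723, 1974.

Sylvain Arlot. Minimal penalties and the slope heuristics: a survey. arXiv:1901.07277, 2019.

Jess Banks, Cristopher Moore, Roman Vershynin, Nicolas Verzelen, and Jiaming Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Transactions on Information Theory*, 64(7):4872–4894, 2018.

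Andrew R. Barron and Thomas M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4):1034–1054, 1991.

Lucien Birgé and Pascal Massart. Minimal penalties for Gaussian model selection. *Probability Theory and Related Fields*, 138:33–73, 2007.

W. D. Brinda and Jason M. Klusowski. Finite-sample risk bounds for maximum likelihood estimation with arbitrary penalties. *IEEE Transactions on Information Theory*, 64(4):2727–2741, 2018.

W. D. Brinda, Jason M. Klusowski, and Andrew R. Barron. Expected redundancy of mixtures from unconstrained families. Manuscript.

Natalie Doss, Yihong Wu, Pengkun Yang, and Harrison H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *The Annals of Statistics*, 51(1):62–95, 2023.

Alan M. Frieze. On the independence number of random graphs. *Discrete Mathematics*, 81(2):171–175, 1990.

Elisabeth Gassiat and Ramon van Handel. Consistent order estimation and minimal penalties. *IEEE Transactions on Information Theory*, 59(2):1115–1128, 2013.

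Evarist Giné and Armelle Guillou. On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 37(4):503–522, 2001.

J. A. Hartigan. A failure of likelihood asymptotics for normal mixtures. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, volume 2, pages 807–810, 1985.

Michel Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

Jonathan Q. Li and Andrew R. Barron. Mixture density estimation. In *Advances in Neural Information Processing Systems*, volume 12, pages 279–285, 2000.

Xin Liu and Yongzhao Shao. Asymptotics for the likelihood ratio test in a two-component normal mixture model. *Journal of Statistical Planning and Inference*, 123(1):61–81, 2004.

Cathy Maugis and Bertrand Michel. A non asymptotic penalized criterion for Gaussian mixture model selection. *ESAIM: Probability and Statistics*, 15:41–68, 2011.

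Alexander Rakhlin, Dmitry Panchenko, and Sayan Mukherjee. Risk bounds for mixture density estimation. *ESAIM: Probability and Statistics*, 9:220–229, 2005.

Sujayam Saha and Adityanand Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *The Annals of Statistics*, 48(2):738–762, 2020.

Aad W. van der Vaart and Jon A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Xingzhou Wang and Zheng Li. Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728, 2026.
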